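\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Agreement at Every State:\\ Conditional Probability Spaces and Amenable Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Brandenburger (2026) use conditional probability spaces to remove the positivity assumption from Aumann's Agreement Theorem on finite spaces. We determine when positivity can be removed for two agents who share a prior on a standard Borel product space and each observe one coordinate. Posteriors are regular conditional probabilities, and events may involve an independent lottery. We show that the prior is amenable if and only if, for every prior with the same null sets, posteriors can be chosen so that the Agreement Theorem holds at every state for every event. The proof rests on an exact formula for the largest disagreement that can be common certainty at a state. For Gaussian signals, and for independent sequences of finite signal pairs, we obtain explicit dichotomies. Either agreement can be had at every state, or at almost every state there is an event, depending on the state, to which it is common certainty that one agent assigns probability $1$ and the other probability $0$. Two Brownian signals with correlation strictly between $0$ and $1$ fall in the second case.
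\end{abstract}

\section{Introduction} \label{sec:1}
The proof of the Agreement Theorem (Aumann, 1976) divides by the prior probability of a common-knowledge event. When signals are continuous, the events on which agents condition are null, and the events of which they are commonly certain may be null as well. A conditional probability space (CPS), in the sense of R\'enyi (1955), assigns probabilities given null events. With CPSs one can therefore ask for what Aumann proved in the discrete case, namely, a theorem that holds at every state and for every event.

Yang and Brandenburger (2026) obtain such a theorem on finite spaces. They assume that agents are certain of their own beliefs, that their CPSs are locally consistent, and that each CPS is $1$-closed, meaning that a probability-$1$ subset of a conditioning event is again a conditioning event. They ask about the infinite case, and they leave open what a minimal set of conditions would be. Their conditions become degenerate on a continuum. If the prior is nonatomic, $1$-closedness makes the complement of every point a conditioning event, so that each agent learns the state.

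Three lines of earlier work bear on the question. First, there are agreement theorems on general probability spaces that treat null sets as negligible or adjoin them to the agents' information (Nielsen, 1984; Brandenburger and Dekel, 1987; Pawlowitsch, Schrott, and Toneian, 2026). In particular, for each \emph{fixed} event, the states of commonly certain disagreement form a null set. Second, there are converses that derive consistency of beliefs from the absence of bets. See Morris (1994), Samet (1998), Bonanno and Nehring (1999), Feinberg (2000), and Hellman (2013) for finite or compact spaces, Lehrer and Samet (2014) for countable spaces, and Hellman and Pint\'er (2022) for finitely additive beliefs. Third, and closest to us, Simon (2000) and Hellman and Levy (2017) show that a common prior on a continuum need not induce common priors on the common-knowledge components. For purely atomic beliefs, Hellman and Levy prove that smoothness of the common-knowledge relation rules out this phenomenon and the interim betting that comes with it. Smoothness turns out to be stronger than agreement requires, and we do not assume that beliefs are atomic.

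The relevant property concerns belief hierarchies. Given her signal, Alice has a distribution over Bob's signal, a distribution over the signal that Bob attributes to her, and so on. Averaging over all orders gives a measure, which we call her hierarchy. We call the prior \emph{amenable} if Alice and Bob can separately reweight their hierarchies so that the results are, on average, arbitrarily close in total variation.

We prove the following: \textit{Let Alice and Bob each observe one coordinate of a standard Borel product space with prior $\mu$. Then $\mu$ is amenable if and only if every prior with the same null sets extends to a pair of CPSs, with regular conditional probabilities as posteriors, for which the Agreement Theorem holds at every state and for every randomized event.}

When beliefs about the other's signal are purely atomic, the condition says that the model breaks into finite models once an event of arbitrarily small probability is discarded. In other standard models it can be checked directly, and it often fails. If the agents observe an infinite i.i.d.\ sequence of finite signal pairs, the prior is amenable only when the signals are conditionally independent given their common part. If the signals are jointly Gaussian, it is amenable only when some power of their canonical correlation operator has finite trace. In the remaining cases of these two models there is total disagreement, about some event, at almost every state. No choice of beliefs on null sets removes it.

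We also identify the minimal condition for agreement in our setting, without any prior. The largest disagreement that can be common certainty at a state equals the distance between mixtures of Alice's posteriors and mixtures of Bob's, taken within the hierarchies at that state. This is a duality in the tradition of the converses above. Its additional content is that the disagreement has Aumann's exact form: the numerical values of both probabilities are common certainty.

The main technical step reverses the direction of a belief hierarchy. It turns a condition about one hierarchy at a time into a condition about the prior. We combine it with the level-set argument of Namioka (1964) and an exhaustion argument from the theory of countable equivalence relations (Connes, Feldman, and Weiss, 1981; Kaimanovich, 1997). The link between nonamenability and bounded flows is familiar from Block and Weinberger (1992), and amenability of groups enters Bayesian coherence in Heath and Sudderth (1978).

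Section \ref{sec:2} sets up the model and gives an example of disagreement. Section \ref{sec:3} proves the exact formula and the main theorem. Section \ref{sec:4} states the dichotomies, which are proved in the Appendix. Section \ref{sec:5} comments on the scope of the results.

\section{Framework} \label{sec:2}
Let $\Omega = X \times Y \times Z$, where the factors are nonempty standard Borel spaces. At the state $\omega = (x,y,z)$, Alice observes $x$ and Bob observes $y$. Throughout, $x$ and $y$ denote the coordinates of $\omega$. An \textbf{event} is a Borel subset of $\Omega$. A \textbf{randomized event} is a Borel function $f : \Omega \to [0,1]$, with probability $\nu(f) = \int f \, d\nu$ under $\nu$. It stands for the event that an independent, unobserved, uniform lottery falls below $f(\omega)$. We write $\|\cdot\|$ for the total variation norm, so that mutually singular probability measures are at distance $2$. Two measures are equivalent if they have the same null sets.

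\begin{Def}
A \textbf{conditional probability space} consists of a family $\mathcal G$ of nonempty events and a countably additive probability measure $p_G$ for each $G \in \mathcal G$, such that:
\begin{enumerate}
\item $p_G(G) = 1$ (concentration);
\item $p_G(E) = p_G(F)\,p_F(E)$ whenever $E \subseteq F \subseteq G$, $E$ is an event, and $F, G \in \mathcal G$ (chain rule).
\end{enumerate}
\end{Def}

Alice's conditioning family $\mathcal G_A$ consists of the nonempty events $S \times Y \times Z$, and Bob's family $\mathcal G_B$ of the nonempty events $X \times S \times Z$. Given CPSs $p^A$ and $p^B$ on these families, the \textbf{posteriors} are:
\begin{equation}
t_x = p^A_{\{x\} \times Y \times Z}, \qquad t_y = p^B_{X \times \{y\} \times Z}.
\end{equation}
By a \textbf{pair of CPSs} we mean two such CPSs whose posteriors are Borel functions of the signals.

\begin{Def}
Let $\mu$ be a prior on $\Omega$, with marginals $\mu_X$ and $\mu_Y$. A pair of CPSs is \textbf{Bayesian} for $\mu$ if $p^A_\Omega = p^B_\Omega = \mu$ and:
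\begin{equation} \label{eq:bayes}
\mu = \int t_x \, \mu_X(dx) = \int t_y \, \mu_Y(dy).
\end{equation}
\end{Def}

Equation \ref{eq:bayes} says that the posteriors are regular conditional probabilities. It has to be imposed, since the chain rule does not tie the prior to beliefs given null events. A Bayesian pair satisfies the certainty reflection and local consistency conditions of Yang and Brandenburger (2026), because information is partitional and $\mathcal G_A \cap \mathcal G_B = \{\Omega\}$. The first lemma shows that Bayesian pairs exist for every prior and lets us work with posteriors alone.

\begin{lemma} \label{lem:extend}
Let $(t_x)$ and $(t_y)$ be Borel families of probability measures, concentrated on $\{x\} \times Y \times Z$ and $X \times \{y\} \times Z$ respectively, that satisfy Equation \ref{eq:bayes}. Then they are the posteriors of a Bayesian pair for $\mu$.
\end{lemma}

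\begin{proof}
Well-order $X$. For $G = S \times Y \times Z$, put $p^A_G = \mu(\cdot \mid G)$ if $\mu(G) > 0$ and $p^A_G = t_{\min S}$ otherwise. By Equation \ref{eq:bayes}, this gives $t_x$ when $S = \{x\}$. Take $E \subseteq F \subseteq G$ with $F \in \mathcal G_A$. If $p^A_G(F) = 0$, both sides of the chain rule vanish. Otherwise, either $\mu(F) > 0$ and the rule is elementary, or $F$ and $G$ are null with the same least signal and $p^A_F = p^A_G$. Treat Bob in the same way.
\end{proof}

We use the recursion for common certainty in Yang and Brandenburger (2026). Let $C_A(F) = \{\omega : t_x(F) = 1\}$ and $C_B(F) = \{\omega : t_y(F) = 1\}$. For a randomized event $f$ and numbers $q_A, q_B$, set:
\begin{align}
A^0 &= \{\omega : t_x(f) = q_A\}, & B^0 &= \{\omega : t_y(f) = q_B\}, \\
A^{n+1} &= A^n \cap C_A(B^n), & B^{n+1} &= B^n \cap C_B(A^n).
\end{align}

\begin{Def}
The probabilities $q_A, q_B$ of $f$ are \textbf{common certainty} at $\omega$ if $\omega \in A^n \cap B^n$ for all $n$. \textbf{Agreement holds at} $\omega$ if, for every randomized event, this implies $q_A = q_B$. There is \textbf{total disagreement at} $\omega$ if, for some ordinary event, the probabilities $q_A = 1$ and $q_B = 0$ are common certainty at $\omega$.
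\end{Def}

\begin{Ex} \label{ex:coins}
Let $X = Y = \{-1,1\}^{\mathbb N}$ and let $Z$ be a point. The pairs $(x_k,y_k)$ are i.i.d., with uniform marginals and correlation $r \in (0,1)$. Use the usual product posteriors. Fix a sequence $x^*$ and, for any sequence $v$, put:
\begin{equation}
s(v) = \limsup_{N \to \infty} \frac1N \sum_{k=1}^N v_k x^*_k.
\end{equation}
By the strong law, an agent who observes $v$ is certain that the other agent's signal $w$ has $s(w) = r\,s(v)$. Let $E = \{s(x) > s(y)\}$. If $s(x) > 0$, Alice is certain of $E$ and certain that $s(y) > 0$. If $s(y) > 0$, Bob is certain that $E$ is false and certain that $s(x) > 0$. So there is total disagreement about $E$ wherever $s(x)$ and $s(y)$ are both positive.

Now draw a state from the prior and take $x^* = x$. Then $s(x) = 1$ and, almost surely, $s(y) = r$. Thus there is total disagreement at almost every state.
\end{Ex}

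The prior in this example has full support and the posteriors are continuous. Each event is disputed only on a null set, but these null sets together cover almost all of $\Omega$.

\section{Main Result} \label{sec:3}
Fix a pair of CPSs. Let $V$ be the disjoint union of $X$ and $Y$, and call its elements \textbf{types}. Define a Markov kernel $P$ on $V$ by letting $P(v,\cdot)$ be the distribution of the other agent's signal under $t_v$. The \textbf{hierarchy} of $v$ is the probability measure:
\begin{equation}
\lambda_v = \sum_{n=0}^\infty 2^{-n-1} P^n(v,\cdot) = \tfrac12 \delta_v + \tfrac12 \int \lambda_w \, P(v,dw).
\end{equation}
The second expression shows that, for Borel $D \subseteq V$:
\begin{equation} \label{eq:closed}
\lambda_v(D) = 1 \quad \text{implies} \quad v \in D \ \text{ and } \ \lambda_w(D) = 1 \text{ for } P(v,\cdot)\text{-a.e. } w.
\end{equation}
Given $f, q_A, q_B$, write $D(f,q_A,q_B) = \{x : t_x(f) = q_A\} \cup \{y : t_y(f) = q_B\} \subseteq V$.

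\begin{lemma} \label{lem:cc}
The probabilities $q_A, q_B$ of $f$ are common certainty at $\omega$ if and only if $\lambda_x + \lambda_y$ is concentrated on $D = D(f,q_A,q_B)$.
\end{lemma}

\begin{proof}
We have $P^{k+1}(v,D) = 1$ exactly when $P^k(w,D) = 1$ for $P(v,\cdot)$-a.e.\ $w$. By induction, $A^n$ is the set where $P^k(x,D) = 1$ for all $k \le n$, and $B^n$ is the set where $P^k(y,D) = 1$ for all $k \le n$.
\end{proof}

For a finite signed measure $\gamma$ on $V$, define a signed measure on $\Omega$ by:
\begin{equation}
\partial \gamma = \int_X t_v \, \gamma(dv) - \int_Y t_v \, \gamma(dv).
\end{equation}
Note that $|\gamma(X) - \gamma(Y)| \le \|\partial\gamma\| \le \|\gamma\|$. Call $\gamma$ \textbf{balanced} if $\gamma(X) = \gamma(Y)$.

\begin{Def} \label{def:gap}
Let $\lambda$ be a finite measure on $V$ with $\lambda(X), \lambda(Y) > 0$. Its \textbf{gap} is:
\begin{equation}
h(\lambda) = \inf_{\alpha,\beta} \ \tfrac12 \|\partial(\alpha + \beta)\|,
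\end{equation}
where $\alpha \ll \lambda$ and $\beta \ll \lambda$ range over probability measures on $X$ and on $Y$, respectively. Write $h(v) = h(\lambda_v)$ and $h(\omega) = h(\lambda_x + \lambda_y)$.
\end{Def}

\begin{lemma} \label{lem:boundary}
Let $\lambda$ be as in Definition \ref{def:gap} and let $\gamma \ll \lambda$ be a finite signed measure.
\begin{enumerate}
\item $\|\partial\gamma\| = \|\partial\gamma^+\| + \|\partial\gamma^-\|$.
\item If $\gamma \ge 0$, then $h(\lambda)\|\gamma\| \le \|\partial\gamma\| + |\gamma(X) - \gamma(Y)| \le 2\|\partial\gamma\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma = u\lambda$. Let $r_A$ and $r_B$ be the densities of $\int_X t_v \, d\lambda$ and $\int_Y t_v \, d\lambda$ with respect to their sum, and put $a = u(x) r_A$ and $b = u(y) r_B$. By concentration, $\partial\gamma$ has density $a - b$ and $\partial\gamma^\pm$ has density $a^\pm - b^\pm$. Part (i) follows from the identity $|a-b| = |a^+ - b^+| + |a^- - b^-|$.

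For Part (ii), balance $\gamma$ by adding, on its lighter side, a measure of mass $|\gamma(X) - \gamma(Y)|$ that is absolutely continuous with respect to $\lambda$. The result $\gamma'$ satisfies $h(\lambda)\|\gamma'\| \le \|\partial\gamma'\|$ by the definition of the gap. Also, $\|\partial\gamma'\|$ exceeds $\|\partial\gamma\|$ by at most the added mass.
\end{proof}

\begin{lemma} \label{lem:dual}
Let $\lambda$ be as in Definition \ref{def:gap}. If $\lambda$ is concentrated on $D(f,q_A,q_B)$, then $|q_A - q_B| \le h(\lambda)$. Some such triple has $q_A - q_B = h(\lambda)$.
\end{lemma}

\begin{proof}
For admissible $\alpha, \beta$, the difference $q_A - q_B$ is the integral of $f - \frac12$ against $\partial(\alpha+\beta)$. This gives the inequality.

Write $h = h(\lambda)$ and let $\gamma \ll \lambda$ be a balanced signed measure. Then:
\begin{equation}
|\gamma^+(X) - \gamma^+(Y)| = |\gamma^-(X) - \gamma^-(Y)| \le \|\partial\gamma^-\|,
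\end{equation}
and Lemma \ref{lem:boundary} gives:
\begin{equation}
h\,\gamma(V) \le h\|\gamma^+\| \le \|\partial\gamma^+\| + \|\partial\gamma^-\| = \|\partial\gamma\|.
\end{equation}
The same holds for $-\gamma$. So $\partial\gamma \mapsto h\,\gamma(V)$, for balanced $\gamma \ll \lambda$, is a well-defined linear functional of norm at most $1$ on a subspace of $L^1(\int t_v \, d\lambda)$. By the Hahn--Banach theorem, it is given by integration of a Borel function $g : \Omega \to [-1,1]$. Taking $\gamma = \alpha + \beta$, we obtain:
\begin{equation}
\int t_x(g) \, \alpha(dx) - \int t_y(g) \, \beta(dy) = 2h
\end{equation}
for all admissible $\alpha, \beta$. Hence $t_v(g)$ is $\lambda$-a.e.\ constant on $X$ and $\lambda$-a.e.\ constant on $Y$, and the first constant exceeds the second by $2h$. Take $f = (1+g)/2$.
\end{proof}

\begin{theorem} \label{thm:gap}
Fix any pair of CPSs and any state $\omega$. Among randomized events whose probabilities $q_A, q_B$ are common certainty at $\omega$, the maximum of $|q_A - q_B|$ exists and equals $h(\omega)$. Agreement holds at $\omega$ if and only if $h(\omega) = 0$, and there is total disagreement at $\omega$ if and only if $h(\omega) = 1$.
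\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:cc} and \ref{lem:dual}. For the last claim, observe that replacing $f$ by the indicator of $\{f = 1\}$ can only enlarge $D(f,1,0)$.
\end{proof}

For the rest of the paper, the pair of CPSs is Bayesian for a prior $\mu$. Let $\pi = \mu_X + \mu_Y$, a measure of mass $2$ on $V$. Unless stated otherwise, ``a.e.'' refers to $\pi$ for types and to $\mu$ for states. Primes mark the objects attached to a second prior $\mu'$.

Fix a countable algebra $\mathcal A$ generating the Borel sets of $V$. Let $\mathcal U$ be the countable family of $\mathcal A$-simple functions with positive rational values. It is dense in the positive cone of $L^1(\lambda)$ for every finite measure $\lambda$.

\begin{lemma} \label{lem:basic}
\leavevmode
\begin{enumerate}
\item The measures $\pi(dv)P(v,dw)$ and $\pi(dv)\lambda_v(dw)$ are symmetric. In particular, a $\pi$-null set is $\lambda_v$-null for a.e.\ $v$.
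\item The gap is a Borel function of types and of states, and $h(x) = h(\omega) = h(y)$ a.e. Consequently $h(v) = h(w)$ for $\pi(dv)\lambda_v(dw)$-a.e.\ $(v,w)$.
\item Take any Bayesian pair for a prior $\mu'$ equivalent to $\mu$. Then $\lambda'_v$ is equivalent to $\lambda_v$ for a.e.\ $v$. If $\mu' = \mu$, then $h' = h$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\pi(dv)P(v,dw)$ is the sum of the laws of $(x,y)$ and $(y,x)$. So $P$ and all its powers are self-adjoint on $L^2(\pi)$, which proves Part (i).

In the definition of $h(\lambda)$, it suffices to let $\alpha, \beta$ be the normalized restrictions of $u\lambda$ to $X$ and $Y$, for $u \in \mathcal U$. Total variation is a supremum over a countable algebra, so the gap is Borel. Clearly $h(\omega) \le h(x)$. Conversely, fix $x$ and apply Lemma \ref{lem:dual} to $\lambda_x$. This gives a triple with $q_A - q_B = h(x)$ and $\lambda_x(D(f,q_A,q_B)) = 1$. By Equation \ref{eq:closed}, the same set carries $\lambda_y$ for $t_x$-a.e.\ $\omega$. At these states $h(\omega) \ge h(x)$. The same argument applies to Bob. Thus $h$ is almost surely preserved at each step of the stationary chain, which proves Part (ii).

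For Part (iii), Bayes' formula and the uniqueness of regular conditional probabilities show that $t_v$ and $t'_v$ are equivalent for all $v$ in a conull Borel set $V_0$, and equal there if $\mu' = \mu$. For a.e.\ $v$ we have $\lambda_v(V_0) = 1$. For such $v$, induction shows that $P^n(v,\cdot)$ and $P'^n(v,\cdot)$ are equivalent for all $n$. Both claims follow.
\end{proof}

So the gap is determined almost everywhere by the prior. The next lemma deals with the remaining null set.

\begin{lemma} \label{lem:repair}
There is a Bayesian pair for $\mu$ under which agreement holds at every state if and only if $h = 0$ a.e.
\end{lemma}

\begin{proof}
Necessity follows from Theorem \ref{thm:gap} and Lemma \ref{lem:basic}. Suppose $h = 0$ a.e., and let $V_*$ be the set of $v$ with $\lambda_v(\{h = 0\}) = 1$. This set is Borel and conull. By Equation \ref{eq:closed}, each $v \in V_*$ has $h(v) = 0$ and $P(v,V_*) = 1$.

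For $x \notin V_*$, replace $t_x$ by the product of $\delta_x$ and the marginal of $\mu$ on $Y \times Z$. Make the corresponding change for $y \notin V_*$. By Lemma \ref{lem:extend}, the new posteriors come from a Bayesian pair. Types in $V_*$ keep their hierarchies and gaps, and now $P(v,V_*) = 1$ for every $v \in V$. Suppose the probabilities $q_A, q_B$ of $f$ are common certainty at some state. By Lemma \ref{lem:cc} and Equation \ref{eq:closed}, some $w \in V_*$ has $\lambda_w$ concentrated on $D(f,q_A,q_B)$. Lemma \ref{lem:dual} gives $|q_A - q_B| \le h(w) = 0$.
\end{proof}

\begin{Def} \label{def:amenable}
A \textbf{reweighting} is a Borel family $\kappa = (\kappa_v)_{v \in V}$ of finite nonnegative measures on $V$, with $\kappa_v \ll \lambda_v$ for a.e.\ $v$ and $\int \|\kappa_v\| \, d\pi < \infty$. The prior $\mu$ is \textbf{amenable} if, for every $\varepsilon > 0$, there is a reweighting by probability measures such that:
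\begin{equation}
\int \|\kappa_x - \kappa_y\| \, d\mu < \varepsilon.
\end{equation}
\end{Def}

This is Reiter's condition for countable equivalence relations, with the hierarchy of a type in place of its equivalence class. By Lemma \ref{lem:basic}(iii), it does not depend on the choice of posteriors.

For a reweighting $\kappa$, let $k(v,w)$ be the density of $\pi(dv)\kappa_v(dw)$ with respect to $\pi(dv)\lambda_v(dw)$. Define the \textbf{reversal} of $\kappa$ by $\kappa^*_w(dv) = k(v,w)\lambda_w(dv)$, setting it to zero on the null set where this measure is infinite. By Lemma \ref{lem:basic}(i):
\begin{equation} \label{eq:reversal}
\pi(dw)\,\kappa^*_w(dv) = \pi(dv)\,\kappa_v(dw).
\end{equation}
So $\kappa^*$ is a reweighting and $\kappa^{**} = \kappa$ a.e.

\begin{lemma} \label{lem:reverse}
Every reweighting satisfies $\int \|\partial\kappa^*_w\| \, \pi(dw) = \int \|\kappa_x - \kappa_y\| \, d\mu$.
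\end{lemma}

\begin{proof}
By Equations \ref{eq:reversal} and \ref{eq:bayes} and concentration, we have the following identity of signed measures on $V \times \Omega$:
\begin{equation}
\pi(dw)\,\partial\kappa^*_w(d\omega) = \Bigl(\int_X - \int_Y\Bigr) \kappa_v(dw)\,t_v(d\omega)\,\pi(dv) = (\kappa_x - \kappa_y)(dw)\,\mu(d\omega).
\end{equation}
Take the total variation of both sides.
\end{proof}

The next two lemmas produce disagreement from nonamenability. For Borel $S \subseteq V$, write:
\begin{equation}
c_S(\kappa) = \int_{\{x \in S,\ y \in S\}} \|\kappa_x - \kappa_y\| \, d\mu.
\end{equation}

\begin{lemma} \label{lem:core}
If $\mu$ is not amenable, there are $\delta > 0$ and a Borel set $S$ with $\pi(S) > 0$ such that every reweighting satisfies $c_S(\kappa) \ge \delta \int_S \|\kappa_v\| \, d\pi$.
\end{lemma}

\begin{proof}
Suppose not, and fix $\delta > 0$. Given $S$ with $\pi(S) > 0$, choose $\kappa$ violating the inequality. We may assume that it vanishes off $S$. Put $a(v) = \|\kappa_v\|$. For $s > 0$, let $T_s = \{a > s\}$, and let $\kappa^s_v$ equal $\kappa_v / a(v)$ on $T_s$ and $0$ elsewhere. If $0 < a(x) \le a(y)$, then:
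\begin{equation}
\int_0^\infty \|\kappa^s_x - \kappa^s_y\| \, ds = \Bigl\|\kappa_x - \frac{a(x)}{a(y)}\kappa_y\Bigr\| + a(y) - a(x) \le 3\|\kappa_x - \kappa_y\|.
\end{equation}
The same bound holds when $a(x) = 0$ and, by symmetry, when $a(y) \le a(x)$. Since $\int_0^\infty \pi(T_s)\,ds = \int a \, d\pi$, some $s$ satisfies $c_S(\kappa^s) < 3\delta\,\pi(T_s)$. In particular, $\pi(T_s) > 0$.

Apply this step to $V$, remove the resulting set, and repeat transfinitely. At stage $\xi$, let $S^\xi$ be the set of types not yet removed. We obtain a non-null $T^\xi \subseteq S^\xi$ and a reweighting $\kappa^\xi$, of mass $1$ on $T^\xi$ and $0$ elsewhere, with $c_{S^\xi}(\kappa^\xi) < 3\delta\,\pi(T^\xi)$. The sets $T^\xi$ are disjoint, so only a null set remains at some countable stage. Let $\bar\kappa = \sum_\xi \kappa^\xi$, with $\bar\kappa_v = \delta_v$ on that null set.

If $x$ and $y$ are removed at the same stage $\xi$, then $\|\bar\kappa_x - \bar\kappa_y\|$ is the integrand of $c_{S^\xi}(\kappa^\xi)$. If they are removed at different stages, the earlier being $\xi$, that integrand equals $1$, while $\|\bar\kappa_x - \bar\kappa_y\| \le 2$. Therefore:
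\begin{equation}
\int \|\bar\kappa_x - \bar\kappa_y\| \, d\mu \le 2\sum_\xi c_{S^\xi}(\kappa^\xi) \le 6\delta\,\pi(V) = 12\delta.
\end{equation}
As $\delta$ was arbitrary, $\mu$ is amenable, a contradiction.
\end{proof}

\begin{lemma} \label{lem:tilt}
Let $S$ and $\delta$ be as in Lemma \ref{lem:core}, and put $\eta = \delta/(3 + 3\delta)$. There is a prior $\mu'$ equivalent to $\mu$ with $h' \ge \eta$ a.e.\ on $S$.
\end{lemma}

\begin{proof}
We discount states according to their distance from $S$. Let $L_0 = S$, and let $L_{k+1}$ consist of the types $v \notin L_0 \cup \dots \cup L_k$ with $P(v,L_k) > 0$. Put $W = \bigcup_k L_k$. Set $\ell = k$ on $L_k$ and $\ell = \infty$ off $W$. If $\ell(v) > k+1$, then $P(v,L_k) = 0$. So, almost surely, either both signals lie outside $W$, or both lie in $W$ and $|\ell(x) - \ell(y)| \le 1$.

Define $\sigma : W \to (0,1]$ by $\sigma = 1$ on $L_0$ and:
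\begin{equation}
\sigma(v) = \tfrac12 \int_{L_k} \sigma(w)\,P(v,dw) \quad \text{for } v \in L_{k+1}.
\end{equation}
Define a symmetric function $\varphi : V \times V \to (0,1]$ by setting, for $\ell(v) \ge \ell(w)$:
\begin{equation}
\varphi(v,w) =
\begin{cases}
\frac12 \sigma(w) & \text{if } \ell(v) = \ell(w) + 1 < \infty, \\
\frac12 \min\{\sigma(v),\sigma(w)\} & \text{if } 0 < \ell(v) = \ell(w) < \infty, \\
1 & \text{otherwise.}
\end{cases}
\end{equation}
Let $\mu' = \varphi(x,y)\mu$. We omit the normalizing constant, which affects neither the posteriors nor Equation \ref{eq:iso} below. The density of $\pi'$ with respect to $\pi$ is $\int \varphi(v,w)P(v,dw)$. On $L_0$ this is at most $1$. On a higher level, the types one level down contribute $\sigma(v)$ and the others contribute at most $\sigma(v)/2$, for a.e.\ $v$. Hence $\pi' \le \frac32 \sigma\pi$ on $W$.

Let $\kappa$ be a reweighting for which $a(v) = \|\kappa_v\|$ is bounded. Put $c' = \int \|\kappa_x - \kappa_y\| \, d\mu'$ and $I = \int_W a\sigma \, d\pi$. By the definition of $\sigma$:
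\begin{equation}
I = \int_S a \, d\pi + \iint_{\{\ell(v) = \ell(w)+1 < \infty\}} a(v)\,\varphi(v,w)\,\pi(dv)P(v,dw).
\end{equation}
The first term is at most $c'/\delta$, because $\varphi = 1$ on $S \times S$. In the second, use $a(v) \le \|\kappa_v - \kappa_w\| + a(w)$. The norm contributes at most $c'$, since at most one of $(x,y)$ and $(y,x)$ lies in the domain of integration. The term $a(w)$ contributes at most $I/2$, since $\varphi = \sigma(w)/2$ on that domain and $\pi(dv)P(v,dw)$ is symmetric. Thus $I \le 2(1 + 1/\delta)c'$, and so:
\begin{equation} \label{eq:iso}
\eta \int_W \|\kappa_v\| \, d\pi' \le \int \|\kappa_x - \kappa_y\| \, d\mu'.
\end{equation}
This extends to every reweighting for $\mu'$. Indeed, by Lemma \ref{lem:basic}(iii) it applies to the truncations $\min\{1, N/a(v)\}\,\kappa_v$, and we can let $N \to \infty$ with $a(x) + a(y)$ as dominating function.

Suppose $h' < \eta$ on a non-null subset of $W$. Then there are $u \in \mathcal U$ and a non-null Borel set $R \subseteq W$ such that $\|\partial'(u\lambda'_w)\| < \eta\|u\lambda'_w\|$ for $w \in R$. Let $\gamma_w = 1_R(w)\,u\lambda'_w$, and let $\kappa$ be its reversal under $\mu'$. By the first paragraph, $\lambda'_w(W) = 1$ for a.e.\ $w \in W$. Lemma \ref{lem:reverse} and Equation \ref{eq:reversal} now give:
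\begin{equation}
\int \|\kappa_x - \kappa_y\| \, d\mu' = \int \|\partial'\gamma_w\| \, d\pi' < \eta \int \gamma_w(W) \, d\pi' = \eta \int_W \|\kappa_v\| \, d\pi',
\end{equation}
which contradicts Equation \ref{eq:iso}.
\end{proof}

\begin{theorem} \label{thm:main}
For a prior $\mu$ on $\Omega$, the following are equivalent:
\begin{enumerate}
\item $\mu$ is amenable;
\item every prior equivalent to $\mu$ has a Bayesian pair of CPSs under which agreement holds at every state.
\end{enumerate}
If they fail, there are an equivalent prior $\mu'$ and $\eta > 0$ with the following property. Under every Bayesian pair for $\mu'$, at each state in a set of positive probability, some randomized event has commonly certain probabilities with $q_A - q_B \ge \eta$.
\end{theorem}

\begin{proof}
Assume (i), and let $\kappa$ be as in Definition \ref{def:amenable}. By Lemma \ref{lem:basic}(ii), Equation \ref{eq:reversal}, Lemma \ref{lem:boundary}(ii), and Lemma \ref{lem:reverse}:
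\begin{equation}
\int h \, d\pi = \iint h(w)\,\kappa_v(dw)\,\pi(dv) = \int h(w)\|\kappa^*_w\| \, \pi(dw) \le 2\int \|\partial\kappa^*_w\| \, \pi(dw) < 2\varepsilon.
\end{equation}
So $h = 0$ a.e., and Lemma \ref{lem:repair} gives the required pair for $\mu$. If $\mu'$ is equivalent to $\mu$, it has the same reweightings by probability measures, by Lemma \ref{lem:basic}(iii). A uniformly bounded sequence that tends to $0$ in $L^1(\mu)$ does so in $L^1(\mu')$. Hence $\mu'$ is amenable too, and (ii) follows.

If (i) fails, take $\mu'$ and $\eta$ from Lemmas \ref{lem:core} and \ref{lem:tilt}. By Lemma \ref{lem:basic}, every Bayesian pair for $\mu'$ has $h'(\omega) \ge \eta$ on a set of positive probability. Theorem \ref{thm:gap} gives the last assertion, and (ii) fails.
\end{proof}

\begin{corollary} \label{cor:atomic}
Suppose $P(v,\cdot)$ is purely atomic for a.e.\ $v$. Then the conditions of Theorem \ref{thm:main} hold if and only if, for every $\varepsilon > 0$, there is a Borel set $F \subseteq X \times Y$ of probability greater than $1 - \varepsilon$ such that the bipartite graph with edge set $F$ has only finite components.
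\end{corollary}

\begin{proof}
By Lemma \ref{lem:basic}(i), there is a conull Borel set $V_0$ of types $v$ such that $P(v,\cdot)$ is purely atomic and each of its atoms $w$ has $P(w,\{v\}) > 0$. On the conull set $\{v : \lambda_v(V_0) = 1\}$, join $v$ to the atoms of $P(v,\cdot)$. The components of this graph are the classes of a countable Borel equivalence relation $\mathcal R$, and $\lambda_v$ is equivalent to counting measure on the class of $v$. Null sets have null saturations, again by Lemma \ref{lem:basic}(i).

We use the theorem of Connes, Feldman, and Weiss (1981) in the following form (see Kaimanovich, 1997, or Kechris and Miller, 2004). Suppose such a relation admits Borel families of probability measures $\kappa^n_v$, carried by the class of $v$, with $\|\kappa^n_v - \kappa^n_w\| \to 0$ for a.e.\ $v$ and every $w$ in its class. Then, on a conull set, it is an increasing union of Borel equivalence relations $\mathcal R_n$ with finite classes.

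If $\mu$ is amenable, take $\kappa^n$ from Definition \ref{def:amenable} with $\varepsilon = 2^{-n}$. Then $\|\kappa^n_x - \kappa^n_y\| \to 0$ almost surely, hence along every edge of almost every component. The theorem applies, and $F = \mathcal R_n \cap (X \times Y)$ works for large $n$. Conversely, given $F$, discard the null set of its edges that are not in our graph, and let $\kappa_v$ be uniform on the $F$-component of $v$. This is a reweighting with $\int \|\kappa_x - \kappa_y\| \, d\mu \le 2\varepsilon$.
\end{proof}

Both outcomes occur when each agent considers only two or three states possible.

\begin{Ex} \label{ex:rotations}
Let $x$ be uniform on the circle, and let $y$ be $x$ or $x + \theta$ with equal probability, where $\theta$ is an irrational rotation. (Compare Lehrer and Samet, 2011, and Hellman and Levy, 2017.) Each hierarchy is an infinite path. It carries no common prior, since such a prior would be uniform on a countably infinite set. But deleting the states with $x$ in a short arc cuts every path into finite pieces. So agreement can be had at every state.

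Now let $z$ be uniform on the sphere. Take rotations of orders $3$ and $2$ that generate a free product (Hausdorff, 1914). Alice observes the orbit of $z$ under the first, and Bob its orbit under the second. Almost every hierarchy is a tree whose edges are states. Alice's types have degree $3$, Bob's have degree $2$, and each type regards its edges as equally likely. Choose an end of the tree, and let $E$ consist of the edges that lead from a type of Bob toward that end. It is common certainty that Alice assigns probability $2/3$ to $E$ and Bob assigns probability $1/2$.
\end{Ex}

\section{Dichotomies for Standard Signals} \label{sec:4}
Theorem \ref{thm:main} may change the prior in order to produce disagreement. In the three classes of models below, no change is needed. In the first two, the disagreement is total and concerns an ordinary event.

Suppose first that $x = (x_k)$ and $y = (y_k)$, where the pairs $(x_k,y_k)$ are independent and each takes finitely many values. Let $P_k$ be the kernel $P$ for the $k$th pair alone, on the signal values of positive probability. For $n, j \ge 0$ with $n + j$ odd, put:
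\begin{equation}
H_k(n,j) = \mathbb E \sum_w \Bigl(\sqrt{P_k^n(x_k,w)} - \sqrt{P_k^j(y_k,w)}\Bigr)^2.
\end{equation}
The \textbf{common part} of a finite pair (G\'acs and K\"orner, 1973) is its component in the bipartite graph of signal pairs with positive probability.

\begin{theorem} \label{thm:product}
For independent finite pairs, $\mu$ is amenable if $\sum_k H_k(n,j) < \infty$ for some $n, j$ with $n+j$ odd. Otherwise, every Bayesian pair for $\mu$ has total disagreement at almost every state. For an infinite i.i.d.\ sequence, the first case occurs if and only if $x_1$ and $y_1$ are conditionally independent given their common part.
\end{theorem}

\paragraph{Example 1 contd.}
\textit{Let the $k$th pair now have correlation $r_k \in [0,1]$, so that $P_k^n(v,w) = (1 + r_k^n vw)/2$. Since $(\sqrt a - \sqrt b)^2$ is within a factor $2$ of $(a-b)^2/(a+b)$, the term $H_k(n,j)$ is comparable to $r_k^{2\min\{n,j\}}(1 - r_k)$, with constants depending only on $n$ and $j$. So agreement can be had at every state exactly when:}
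\begin{equation}
\sum_k r_k^{\,p}(1 - r_k) < \infty \quad \textit{for some } p \ge 1.
\end{equation}
\textit{Any polynomial decay of the correlations is enough. With $r_k = 1/\log(k+2)$, there is total disagreement at almost every state.}
\medskip

Next, let $x = (x_k)$ and $y = (y_k)$ be jointly Gaussian centered real sequences. A process with continuous paths is covered by listing its values at rational times. Let $\mathcal H_A$ and $\mathcal H_B$ be the closed linear spans of the two sequences in $L^2(\mu)$. Let $\Pi_A$, $\Pi_B$, and $\Pi_0$ be the orthogonal projections onto $\mathcal H_A$, $\mathcal H_B$, and $\mathcal H_A \cap \mathcal H_B$. The \textbf{canonical correlation operator} is the positive operator:
\begin{equation}
T = \Pi_A \Pi_B \Pi_A - \Pi_0.
\end{equation}

\begin{theorem} \label{thm:gauss}
For jointly Gaussian signals, $\mu$ is amenable if $T^n$ has finite trace for some $n \ge 1$. Otherwise, every Bayesian pair for $\mu$ has total disagreement at almost every state.
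\end{theorem}

For instance, let the agents observe standard Brownian motions on $[0,1]$ with constant correlation $r \in (0,1)$. Then $T$ is $r^2$ times the identity on the infinite-dimensional space $\mathcal H_A$, and the second case applies.

The last dichotomy needs no distributional form. Let $\rho$ be the \textbf{maximal correlation} of the signals, that is, the supremum of the correlations between square-integrable functions of $x$ and of $y$.

\begin{theorem} \label{thm:rho}
Suppose $\rho < 1$. Either $\pi \ll \lambda_v$ for a.e.\ $v$, in which case $\mu$ is amenable, or every Bayesian pair for $\mu$ has $h(\omega) \ge 1 - \rho$ at almost every state.
\end{theorem}

So, when $\rho < 1$, agreement at every state requires the prior itself to be a mixture of posteriors found in almost every single hierarchy.

\section{Discussion} \label{sec:5}
We relate the results to local consistency and to absolute continuity, and then record their limits.
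\medskip

\noindent\textbf{5.1 Local Consistency} The condition $h(\omega) = 0$ is an approximate version of local consistency, imposed on the hierarchies at $\omega$ instead of the atom of the meet. On a finite space the infimum in Definition \ref{def:gap} is attained. The condition then says that the types reachable from $\omega$ support a common prior, as in Bonanno and Nehring (1999). The circle in Example \ref{ex:rotations} shows that attainment is too much to ask on infinite spaces.
\medskip

\noindent\textbf{5.2 Absolutely Continuous Information} Suppose the law of $(x,y)$ is absolutely continuous with respect to $\mu_X \otimes \mu_Y$, as in Milgrom and Weber (1985). Then $P(v,\cdot) \ll \pi$ for a.e.\ $v$, and Lemma \ref{lem:tests}(iii) in the Appendix gives $h = 0$ a.e. The hypothesis passes to equivalent priors, so $\mu$ is amenable by Lemma \ref{lem:repair} and Theorem \ref{thm:main}. In particular, positivity can always be dropped when the signals have a joint density.
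\medskip

\noindent\textbf{5.3 The Quantifiers} In our negative results the disputed event depends on the state. The almost-sure Agreement Theorem makes this unavoidable. The results show when the exceptional null sets in that theorem cannot be removed by any choice of conditional probabilities. They do not yield one bet that is accepted with positive prior probability. Also, outside the classes of Section \ref{sec:4}, we do not claim that a nonamenable prior itself produces disagreement. Kaimanovich (1997) shows that a nonamenable equivalence relation can have graphs with isoperimetric constant zero on its classes. For a single prior, the exact criterion is Lemma \ref{lem:repair}.
\medskip

\noindent\textbf{5.4 Other Information Structures} We have treated two agents with partitional information. The product form of $\Omega$ is used to supply posteriors for exceptional signals, in particular in Lemma \ref{lem:repair}. For the nonpartitional families of Yang and Brandenburger (2026), Lemma \ref{lem:boundary}(i) can fail, because posteriors given overlapping atoms can cancel. We do not know what replaces amenability there.

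\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand\thelemma{A.\arabic{lemma}}

\section*{Appendix}
By Lemma \ref{lem:basic}(iii), we may work with any convenient version of the posteriors. By Theorem \ref{thm:gap} and Lemma \ref{lem:basic}(ii), total disagreement at almost every state follows once $h(x) = 1$ for a.e.\ $x$.

Call a Borel set $U \subseteq V$ invariant if $1_U(x) = 1_U(y)$ almost surely. By Lemma \ref{lem:basic}(i), this holds whenever $P(v,U) = 1$ for a.e.\ $v \in U$.

\begin{lemma} \label{lem:tests}
\leavevmode
\begin{enumerate}
\item If $\lambda_x \perp \lambda_y$ almost surely, then $h = 1$ a.e.
\item If the measures $P^{2n}(x,\cdot)$, $n \ge 1$, are mutually singular, then $h(x) = 1$.
\item If $\lambda_v$ is not singular to $\pi$, there is a non-null invariant set $U$ with $\pi|_U \ll \lambda_v$, and $h(v) = 0$.
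\end{enumerate}
\end{lemma}

\begin{proof}
The reweighting $(\lambda_v)$ is its own reversal. Under the hypothesis of Part (i), Lemma \ref{lem:reverse} gives $\int \|\partial\lambda_w\| \, d\pi = 2$, so $\|\partial\lambda_w\| = 1$ for a.e.\ $w$. For such $w$, the measures $\int_X t_v \, d\lambda_w$ and $\int_Y t_v \, d\lambda_w$ are mutually singular. They dominate all the mixtures in Definition \ref{def:gap}, so $h(w) = 1$.

For Part (ii), note that applying $P$ to two measures that are not mutually singular gives two more such measures. Hence all the $P^n(x,\cdot)$, $n \ge 0$, are mutually singular. Choose a Borel function $N$ on $V$ that equals $n$ almost surely under $P^n(x,\cdot)$, for every $n$. Then $\lambda_x$-a.e.\ type $v$ is certain that the other agent's type $w$ has $N(w) = N(v) + 1$. Let $f$ be the indicator of $\{(x',y',z') : N(y') > N(x')\}$. Then $\lambda_x$ is concentrated on $D(f,1,0)$, and Lemma \ref{lem:dual} gives $h(x) = 1$.

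For Part (iii), let $\nu$ be the absolutely continuous part of $\lambda_v$ with respect to $\pi$, and put $\bar\nu = \sum_{n \ge 0} 2^{-n}\nu P^n$. Since $\pi P = \pi$ and $\lambda_v P \le 2\lambda_v$, the measure $\bar\nu$ is absolutely continuous with respect to both $\pi$ and $\lambda_v$. Let $U = \{d\bar\nu/d\pi > 0\}$. From $\bar\nu P \le 2\bar\nu$ we see that $U$ is invariant. Finally, $\partial(\pi|_U) = (1_U(x) - 1_U(y))\mu = 0$, so $h(v) = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Take $P$ to be the product of the kernels $P_k$. For $n + j$ odd, compare the two laws of $(x,y,w)$ obtained by drawing $w$ from $P^n(x,\cdot)$ and from $P^j(y,\cdot)$. Both are product measures over $k$. As in Kakutani (1948), their Hellinger affinity is $\prod_k (1 - H_k(n,j)/2)$.

If all the series diverge, all these affinities vanish. Then, almost surely, $P^n(x,\cdot) \perp P^j(y,\cdot)$ whenever $n + j$ is odd. When $n + j$ is even, one of these measures lives on $X$ and the other on $Y$. So $\lambda_x \perp \lambda_y$, and Lemma \ref{lem:tests}(i) applies.

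Suppose instead that the series converges for some $(n,j)$. Applying a Markov kernel cannot increase Hellinger distance, so $H_k(n+2i,j+2i)$ is nonincreasing in $i$. It tends to $0$ for each $k$. Indeed, $x_k$ and $y_k$ lie in the same component, and the finite chain $P_k^2$ is irreducible and aperiodic on each side of that component. The standard bound of total variation by Hellinger distance and dominated convergence give:
\begin{equation}
\int \|P^{n+2i}(x,\cdot) - P^{j+2i}(y,\cdot)\| \, d\mu \le 2\Bigl(\sum_k H_k(n+2i,j+2i)\Bigr)^{1/2} \longrightarrow 0.
\end{equation}
The reweightings $\kappa_x = P^{n+2i}(x,\cdot)$, $\kappa_y = P^{j+2i}(y,\cdot)$ show that $\mu$ is amenable.

In the i.i.d.\ case, convergence means $H_1(n,j) = 0$. Conditional independence given the common part yields $H_1(1,2) = 0$. Conversely, if $H_1(n,j) = 0$, then $P_1^n(x_1,\cdot)$ depends only on the component of $x_1$. So every eigenfunction of $P_1$ with nonzero eigenvalue is constant on Alice's side of each component. These eigenfunctions span the range of $P_1$, because $P_1$ is self-adjoint. Therefore $P_1(x_1,\cdot)$ depends only on the component of $x_1$, which is conditional independence.
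\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We use the Feldman--H\'ajek theorem (see Bogachev, 1998) in this form. Take two centered Gaussian sequences whose covariance matrices are bounded injective operators $C_1, C_2$ on $\ell^2$. Their laws are equivalent if $C_2 = C_1^{1/2}(I + K)C_1^{1/2}$, with $K$ Hilbert--Schmidt and $I + K$ invertible. Otherwise they are mutually singular.

Let $c$ be an orthonormal basis of $\mathcal H_A \cap \mathcal H_B$, and $\xi$ an orthonormal basis of its orthogonal complement in $\mathcal H_A$. Up to null sets, observing $x$ is the same as observing $(c,\xi)$, and $c$ is a function of either signal. Regard $T$ as an operator on the span of $\xi$. There $0 \le T \le I$, and $1$ is not an eigenvalue.

Run the chain $P^2$ from the distribution $\mu_X$. This chain is Gaussian, it keeps $c$ fixed, and the successive values $\xi^0, \xi^1, \dots$ are independent of $c$. Conditional expectations of linear variables are orthogonal projections, so the cross-covariance of $\xi^0$ and $\xi^n$ is $T^n$. Hence $(\xi^0 + \xi^n)/\sqrt2$ and $(\xi^0 - \xi^n)/\sqrt2$ are independent, with covariances $I + T^n$ and $I - T^n$.

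If $T^n$ has finite trace, it is Hilbert--Schmidt and has norm less than $1$. The law of $(\xi^0,\xi^n)$ is then equivalent to the product of its marginals. So, for a.e.\ $x$, the measure $P^{2n}(x,\cdot)$ is equivalent to the conditional law $\mu_X(\cdot \mid c(x))$. Averaging over $P(y,dx)$ shows that $P^{2n+1}(y,\cdot)$ is equivalent to $\mu_X(\cdot \mid c(y))$ for a.e.\ $y$. Thus $\kappa_v = \mu_X(\cdot \mid c(v))$ is a reweighting with $\kappa_x = \kappa_y$ almost surely, and $\mu$ is amenable.

Suppose no power of $T$ has finite trace, and let $1 \le n < j$. For $C_1 = I - T^n$ and $C_2 = I - T^j$, the only candidate for $K$ is $\psi(T)$, where:
\begin{equation}
\psi(s) = \frac{s^n - s^j}{1 - s^n} \ge \frac{s^n}{n} \quad \text{for } 0 \le s < 1.
\end{equation}
This operator is not Hilbert--Schmidt, since $T^{2n}$ has infinite trace. So the laws of $(\xi^0,\xi^n)$ and $(\xi^0,\xi^j)$ are mutually singular. It follows that $P^{2n}(x,\cdot) \perp P^{2j}(x,\cdot)$ for a.e.\ $x$, and Lemma \ref{lem:tests}(ii) applies.
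\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
Since $\rho < 1$, every invariant set is null or conull. In particular, $h$ is a.e.\ constant. The Borel set $\{v : \lambda_v \perp \pi\}$ is invariant, by Equation \ref{eq:closed}. If it is null, Lemma \ref{lem:tests}(iii) gives $\pi \ll \lambda_v$ a.e., and the reweighting $\kappa_v = \pi/2$ shows that $\mu$ is amenable.

Suppose then that $\lambda_v \perp \pi$ a.e., and fix $\theta$ greater than the constant value of $h$. Using the countable family $\mathcal U$, choose Borel families $\alpha_v, \beta_v \ll \lambda_v$ as in Definition \ref{def:gap}, with $\frac12\|\partial(\alpha_v + \beta_v)\| \le \theta$ for a.e.\ $v$. Take a refining sequence of finite partitions that generates the Borel sets of $V$. Let $\alpha^i_v$ and $\beta^i_v$ be the $\pi$-averages of $\alpha_w$ and $\beta_w$ over the cell of $v$ in the $i$th partition. By martingale convergence, we can fix $v$ whose cells are all non-null, with $\alpha_v \perp \pi$ and $\alpha^i_v(Q) \to \alpha_v(Q)$ for every $Q \in \mathcal A$.

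By Lemma \ref{lem:basic}(i), the measures $\alpha^i_v$ and $\beta^i_v$ have densities $a_i$ and $b_i$ with respect to $\mu_X$ and $\mu_Y$. Convexity of the norm gives $\frac12\int |a_i(x) - b_i(y)| \, d\mu \le \theta$. Since $\sqrt{a_i}$ and $\sqrt{b_i}$ have second moment $1$:
\begin{equation}
1 - \theta \le \int \min\{a_i(x), b_i(y)\} \, d\mu \le \int \sqrt{a_i(x)\,b_i(y)} \, d\mu \le \rho + \int \sqrt{a_i} \, d\mu_X.
\end{equation}
Given $\varepsilon > 0$, singularity provides $Q \in \mathcal A$ with $\pi(Q) < \varepsilon$ and $\alpha_v(V \setminus Q) < \varepsilon$. By the Cauchy--Schwarz inequality, the last integral is at most $\pi(Q)^{1/2} + \alpha^i_v(V \setminus Q)^{1/2}$. This is less than $2\sqrt\varepsilon$ for large $i$. Hence $\theta \ge 1 - \rho$, and so $h \ge 1 - \rho$ a.e.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

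Aumann, R. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4, 1236--1239.

Block, J., and S. Weinberger (1992). Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{Journal of the American Mathematical Society} 5, 907--918.

Bogachev, V. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Bonanno, G., and K. Nehring (1999). How to make sense of the common prior assumption under incomplete information. \emph{International Journal of Game Theory} 28, 409--434.

Brandenburger, A., and E. Dekel (1987). Common knowledge with probability 1. \emph{Journal of Mathematical Economics} 16, 237--245.

Connes, A., J. Feldman, and B. Weiss (1981). An amenable equivalence relation is generated by a single transformation. \emph{Ergodic Theory and Dynamical Systems} 1, 431--450.

Feinberg, Y. (2000). Characterizing common priors in the form of posteriors. \emph{Journal of Economic Theory} 91, 127--179.

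G\'acs, P., and J. K\"orner (1973). Common information is far less than mutual information. \emph{Problems of Control and Information Theory} 2, 149--162.

Hausdorff, F. (1914). Bemerkung \"uber den Inhalt von Punktmengen. \emph{Mathematische Annalen} 75, 428--433.

Heath, D., and W. Sudderth (1978). On finitely additive priors, coherence, and extended admissibility. \emph{Annals of Statistics} 6, 333--345.

Hellman, Z. (2013). Almost common priors. \emph{International Journal of Game Theory} 42, 399--410.

Hellman, Z., and Y. J. Levy (2017). Bayesian games with a continuum of states. \emph{Theoretical Economics} 12, 1089--1120.

Hellman, Z., and M. Pint\'er (2022). Charges and bets: a general characterisation of common priors. \emph{International Journal of Game Theory} 51, 567--587.

Kaimanovich, V. (1997). Amenability, hyperfiniteness, and isoperimetric inequalities. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I} 325, 999--1004.

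Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} 49, 214--224.

Kechris, A., and B. Miller (2004). \emph{Topics in Orbit Equivalence}. Springer.

Lehrer, E., and D. Samet (2011). Agreeing to agree. \emph{Theoretical Economics} 6, 269--287.

Lehrer, E., and D. Samet (2014). Belief consistency and trade consistency. \emph{Games and Economic Behavior} 83, 165--177.

Milgrom, P., and R. Weber (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10, 619--632.

Morris, S. (1994). Trade with heterogeneous prior beliefs and asymmetric information. \emph{Econometrica} 62, 1327--1347.

Namioka, I. (1964). F{\o}lner's conditions for amenable semi-groups. \emph{Mathematica Scandinavica} 15, 18--28.

Nielsen, L. (1984). Common knowledge, communication, and convergence of beliefs. \emph{Mathematical Social Sciences} 8, 1--14.

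Pawlowitsch, C., S. Schrott, and D. Toneian (2026). Delta-epsilon-common knowledge and quantitative agreement theorems. arXiv:2606.11902.

R\'enyi, A. (1955). On a new axiomatic theory of probability. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 285--335.

Samet, D. (1998). Common priors and separation of convex sets. \emph{Games and Economic Behavior} 24, 172--174.

Simon, R. S. (2000). The common prior assumption in belief spaces: an example. Discussion Paper 228, Center for the Study of Rationality, Hebrew University of Jerusalem.

Yang, E., and A. Brandenburger (2026). Conditional probability spaces and the structure of agreement. arXiv:2605.30017.

\endgroup
\end{document}
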